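\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cF{\mathcal{F}}
\def\err{\textnormal{Err}}
\def\errhat{\widehat{\textnormal{Err}}}
\def\errcv{\errhat{}^{(\textnormal{CV})}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\mad}{mad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\title{Cross-validation for least squares:\\ how closely can it track the fitted model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

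\begin{document}
\maketitle

\begin{abstract}
Bates, Hastie and Tibshirani showed that, for least squares with Gaussian noise and Gaussian
features, cross-validation is asymptotically closer to the average prediction error $\err$ than
to the error $\err_{XY}$ of the fitted model, and uncorrelated with the latter. We determine how
much of this remains for arbitrary i.i.d.\ features, assuming only the Gaussian linear model, full
rank, and finiteness of the relevant moments. In mean absolute error, $K$-fold cross-validation
with $p$ features can be closer to $\err_{XY}$ than to $\err$ by a factor of at most
$12\min(K^{1/3},p^{1/4})$. A mixture of two centered Gaussians attains this order whenever $K$ and
$p$ are large and $p/n$ stays below a constant less than one. In squared error we find the exact
limit for linearly invariant estimators, a class that contains cross-validation. As
$p/n\to\gamma\in(0,1)$, the supremum of the squared correlation with $\err_{XY}$, over all feature
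distributions and all such estimators, is $1-(2+o(1))/(c_*\sqrt{nq(1-q)})$. Here
$q=\min(\gamma,1/2)$, and $c_*$ is the best constant in a one-dimensional weighted Poincar\'e
inequality.
\end{abstract}

\section{Introduction}

An estimate of prediction error can be read in two ways. It may describe the model that was
actually fit, whose error is $\err_{XY}$, or the fitting procedure, whose error averaged over
training sets is $\err$. \citet{bates} gave a formal case for the second reading of
cross-validation (CV). Their argument concerns ordinary least squares (OLS) in the Gaussian linear
model, and it has two steps. First, CV is independent of $\err_{XY}$ given the feature matrix $X$,
so it can follow only $\err_X=\E[\err_{XY}\mid X]$. Second, $\err_X$ hardly varies: it accounts for
a fraction of order $1/n$ of the variance of $\err_{XY}$.

The first step holds for every feature distribution, but the second is proved for Gaussian
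features. This paper finds the strongest conclusion of the same kind that needs no model for the
features. The order of the two targets can be reversed by an arbitrarily large factor, and $\err_X$
can account for nearly all of the variance. There is nevertheless a universal limit to the
reversal. It is set by the number of folds and the number of features, and it is finite as soon as
either is fixed.

\subsection{A simple illustration}
\label{sec:illustration}

Take $n=5p$ and unit noise variance. Draw each feature vector from $\cN(0,I_p)$ with probability
$4/5$ and from $\cN(0,(1+\tau^2)I_p)$ with probability $1/5$, where $\tau$ is large. Call rows of
the second kind \emph{large}, and let $N$ be their number. The large rows determine $N$ directions
of the coefficient vector almost exactly. The other $d=(p-N)_+$ directions are learned from the
small rows, and errors in them are expensive at large test points. Thus, as we prove below,
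\[
\err_{XY}\;\approx\;\frac{\tau^2}{5(n-p)}\,\chi^2_d .
\]
Since $N$ is binomial with mean $p$, the mean and the standard deviation of $d$ are both of order
$\sqrt p$. Given $d$, the variable $\chi^2_d$ fluctuates by only about $p^{1/4}$. Leave-one-out CV
sees nearly the same $d$, and it estimates $\err_{XY}$ to within $O(p^{-1/4})\,\err$. The average
error is much harder to estimate. Changing the mixing weight by $\sqrt p/n$, which the data cannot
reliably detect, changes $\err$ by a constant factor.

After standardization, these features are spherically symmetric and sub-Gaussian with an absolute
constant. The example therefore does not depend on heavy tails.

\subsection{Related work}

The weak correlation between CV and $\err_{XY}$ was noted by \citet{zhang} and \citet{esl}. The
closest work to ours is \citet{bates}. We take from it the three targets, the notion of linear
invariance, and the conditional independence theorem. \citet{rosset} and \citet{mourtada} study the
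mean of $\err_X$ for general features. Mourtada expresses it through the leverage of an additional
row, a device that we use for the variance. It is known that scale mixtures behave differently from
Gaussian vectors in high dimensions \citep{elkaroui}, and that their linear spectral statistics have
larger fluctuations \citep{liyao}. Those results concern given families of distributions, whereas
we seek the extremal one.

Recent work measures the accuracy of CV for a single target. \citet{iyengar} compare CV with the
training error under a stability assumption. \citet{zou} obtain bias and variance rates about
$\err_{XY}$ for smooth, strongly convex fits in proportional dimension. \citet{pintelas} computes
the variance of CV about the average risk of the fold models, for Gaussian designs and, with ridge
regression, for designs built from independent entries. A $K^{1/3}$ law appears there too, but for
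a different quantity, the variance inflation of least absolute deviations. \citet{nachum} bound the
worst-case mean squared error of CV in classification. Their majority-vote example, like ours,
places a binomial count at a threshold. \citet{luo} show that inference on $\err$ is hard when the
algorithm is a black box. Our hardness statement for $\err$ concerns OLS itself. We know of no
earlier bound, for arbitrary features, on the advantage of one target over the other.

Several tools in the proofs are borrowed. \citet{guntuboyina} use rank-one perturbations to prove
concentration of spectral statistics for arbitrary independent rows. Poincar\'e inequalities in
$L^1$ on product spaces appear in \citet{bobkovgotze}. Our isoperimetric lemma is a discrete
martingale version of the argument of \citet{bakry} for the inequality of \citet{bobkov}. The
identity we use for the covariance of two held-out losses is due to \citet{kumar}.

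\subsection{Our contribution}

All results concern OLS in the Gaussian linear model. For every feature distribution, we bound the
mean absolute error of $K$-fold CV for $\err_{XY}$ from below in terms of its error for $\err$
(Theorem~\ref{thm:mae}). A two-component mixture shows that the bound has the right order in both
$K$ and $p$ (Theorem~\ref{thm:example}). We then turn to squared error and correlation. We bound
the share of variance due to the features in finite samples (Theorem~\ref{thm:finite}), and we find
its exact asymptotic maximum when $n$ and $p$ grow proportionally (Theorem~\ref{thm:sharp}).

\section{Setting and notation}

The rows $x_1,\dots,x_n\in\R^p$ of $X$ are i.i.d.\ from a distribution $P$ with finite second moment
matrix $\Sigma=\E[x_1x_1^\top]$, and $X$ has rank $p$ almost surely. The responses follow
\begin{equation}
y_i=x_i^\top\theta+\epsilon_i,\qquad \epsilon_i\stackrel{\text{i.i.d.}}{\sim}\cN(0,\sigma^2)
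\text{ independently of }X .
\label{eq:model}
\end{equation}
Our statements do not depend on $\sigma>0$, so we set $\sigma=1$. For the OLS estimate
$\hat\theta$ and squared-error loss,
\[
\err_{XY}=1+(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta),\qquad
\err_X=\E[\err_{XY}\mid X],\qquad \err=\E[\err_{XY}].
\]
Let $A=\Sigma^{1/2}(X^\top X)^{-1}\Sigma^{1/2}$ be the inverse Gram matrix of the whitened rows. Its
eigenvalues are $\lambda_1(A)\ge\dots\ge\lambda_p(A)$, and we put $\lambda_j(A)=0$ for $j>p$. Write
$T=\tr A$ and $Q=\tr A^2$. Then, for standard normal $Z_j$ independent of each other and of $X$,
\begin{equation}
\err_{XY}=1+\sum_j\lambda_j(A)Z_j^2,\qquad \err_X=1+T,\qquad \var(\err_{XY}\mid X)=2Q .
\label{eq:spectral}
\end{equation}

An estimator $\errhat$, possibly randomized, is \emph{linearly invariant} if it is unchanged when
$Y$ is replaced by $Y+Xu$, for any $u\in\R^p$. Theorem~1 of \citet{bates} states that, under
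\eqref{eq:model},
\begin{equation}
\text{a linearly invariant }\errhat\text{ is independent of }\err_{XY}\text{ given }X.
\label{eq:indep}
\end{equation}
They also verify linear invariance for CV, data splitting, $C_p$ and two bootstrap estimators.

We write $\errcv$ for $K$-fold CV. Here $K\ge2$ divides $n$, and the folds have equal size and are
chosen independently of the data. Its mean is $\err_{n'}$, the average error of OLS on
$n'=n(K-1)/K$ observations. Finally, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_r$ is the $L^r$
norm of a random variable, and $G$ is a standard normal variable with distribution function $\Phi$.

\section{How much closer can cross-validation be to $\err_{XY}$?}

We compare the two targets first in mean absolute error, where we can find the dependence on both
$K$ and $p$. Proofs not given in the text are in Appendix~\ref{app:proofs}.

\subsection{A lower bound for every feature distribution}

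\begin{theorem}
\label{thm:mae}
Assume \eqref{eq:model} and $\err<\infty$, and let $\errhat$ be linearly invariant. Then
\begin{equation}
\E\big|\errhat-\err_{XY}\big|\;\ge\;\frac{1}{12\,p^{1/4}}\,\E\big|\errhat-\err\big| .
\label{eq:mae_p}
\end{equation}
Suppose also that $n'$ rows have rank $p$ almost surely, that $\err_{n'}<\infty$, and that
$\E[\errhat]=\err_{n'}$, as is the case for $K$-fold CV. Then
\begin{equation}
\E\big|\errhat-\err_{XY}\big|\;\ge\;\frac{1}{12\,K^{1/3}}\,\E\big|\errhat-\err\big| .
\label{eq:mae_K}
\end{equation}
\end{theorem}

With a fixed number of folds, then, CV is as good for $\err$ as for $\err_{XY}$ up to a constant,
whatever the dimension and the features. The same holds for repeated CV and for data splitting with
$n/K$ points held out.

The proof splits the spectrum of $A$. The $r$ largest eigenvalues sum to at most $\sqrt{rQ}$, and
$\sqrt Q$ is the scale of the noise in $\err_{XY}$ that no invariant estimator can follow. The sum
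of the others,
\[
F^r(A)=\sum_{j>r}\lambda_j(A),
\]
changes little when one row is removed.

\begin{lemma}[Deleting a row]
\label{lem:row}
Let $A$ be the inverse Gram matrix of a set of rows, let $x$ be one of them, and let
$h=x^\top Ax<1$ be its leverage. Let $A'$ be the inverse Gram matrix without $x$. Then
$\lambda_j(A)\le\lambda_j(A')$ for all $j$, and for every $r\ge1$,
\[
0\le F^r(A')-F^r(A)\le h\,\lambda_{r+1}(A')\le h\,\lambda_r(A).
\]
\end{lemma}

A monotone function with small increments can fluctuate widely only if its mean falls quickly with
the sample size. That fall is the bias of CV. Balancing the two parts of the spectrum leads to
$r\approx K^{2/3}$.

\subsection{A matching example}

We confine the large rows of Section~\ref{sec:illustration} to a subspace whose dimension is matched
to the number of folds. Put
\[
m=\min\big(p,\lfloor K^{4/3}\rfloor\big),\qquad
P_{q,\tau}=(1-q)\,\cN(0,I_p)+q\,\cN\big(0,\;I_p+\tau^2\diag(I_m,0)\big),
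\]
and let $q_1=m/n$ and $q_2=(m-\sqrt m)/n$.

\begin{theorem}
\label{thm:example}
For each $\gamma\in(0,1)$ there are positive constants $c,C,K_0$ with the following property.
Assume \eqref{eq:model}, $p\le\gamma n$ and $\min(K,p)\ge K_0$, and let $\tau$ be sufficiently
large, depending on $n$, $p$ and $K$.
\begin{enumerate}
\item[(a)] Under each of $P_{q_1,\tau}$ and $P_{q_2,\tau}$,
\[
\big\|\errcv-\err_{XY}\big\|_2\le \frac{C}{m^{1/4}}\,\err,\qquad
\E\big|\errcv-\err\big|\ge c\,\err,\qquad
\cor\big(\errcv,\err_{XY}\big)^2\ge1-\frac{C}{\sqrt m}.
\]
\item[(b)] Every estimator $\errhat$, invariant or not, has $\E|\errhat-\err|\ge c\,\err$ under at
least one of these two distributions.
\end{enumerate}
\end{theorem}

Since $m^{1/4}$ has the order of $\min(K^{1/3},p^{1/4})$, the two theorems match.

\begin{corollary}
Let $p\le\gamma n$ and $\min(K,p)\ge K_0$. Over all $P$ for which the fold fits are defined and
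$\err_{n'}<\infty$,
\[
\sup_P\;\frac{\E|\errcv-\err|}{\E|\errcv-\err_{XY}|}\;=\;\Theta\big(\min(K^{1/3},p^{1/4})\big),
\]
with constants depending only on $\gamma$.
\end{corollary}

\begin{remark}
In the example, about $\sqrt m$ directions are left undetermined by the large rows. On this scale
the noise is $m^{1/4}$, and removing a fold frees about $m/K$ more directions. The two effects are
equal at $m=K^{4/3}$.
\end{remark}

\section{The exact limit on correlation}

We now consider squared error. Here one number describes the whole class of linearly invariant
estimators.

\subsection{The tracking ratio}

\begin{definition}[Tracking ratio]
For a feature distribution with $\E[\err_{XY}^2]<\infty$, let
\[
R(P)=\frac{\var(\err_X)}{\E[\var(\err_{XY}\mid X)]}=\frac{\var(T)}{2\,\E Q}.
\]
\end{definition}

\begin{lemma}
\label{lem:ratio}
Every linearly invariant $\errhat$ with finite, positive variance satisfies
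\[
\frac{\E(\errhat-\err)^2}{\E(\errhat-\err_{XY})^2}\le 1+R(P),\qquad
\cor(\errhat,\err_{XY})^2\le\frac{R(P)}{1+R(P)} .
\]
If $R(P)>0$, both bounds are attained by $\err_X+(\err_X-\err)/R(P)$, which is a linearly invariant
estimator when $P$ and $\sigma$ are known.
\end{lemma}

Theorem~2 of \citet{bates} says that $R(P)=\Theta(1/n)$ for Gaussian features in proportional
dimension. We ask how large $R(P)$ can be.

\subsection{A finite-sample bound}

\begin{theorem}
\label{thm:finite}
Assume \eqref{eq:model} and $\E[\err_{XY}^2]<\infty$. Then $R(P)\le1+2\sqrt{p/3}$.
\end{theorem}

The inequality $T^2\le pQ$ alone would give order $p$. The square root comes from
Lemma~\ref{lem:row}, by a short argument.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $k=\lceil\sqrt{3p}\,\rceil$ and $F=k^{-1}\sum_{r=1}^kF^r$. Then
$T-F(A)=\sum_{j\le k}\frac{k-j+1}{k}\lambda_j(A)$, so Cauchy--Schwarz gives
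\[
\var\big(T-F(A)\big)\le\frac{(k+1)(2k+1)}{6k}\,\E Q\le\frac{k+2}{3}\,\E Q .
\]
Draw one more row. Let $A_+$ be the inverse Gram matrix of all $n+1$ whitened rows, let $h_i$ be
their leverages, and let $A_{(i)}$ omit row $i$, so that $A_{(n+1)}=A$. By Lemma~\ref{lem:row},
\[
F(A_{(i)})-F(A)\le F(A_{(i)})-F(A_+)\le \frac{h_i}{k}\sum_{r\le k}\lambda_r(A_+)\le h_i\sqrt{Q/k}.
\]
Since $\sum_ih_i^2\le\sum_ih_i=p$, the Efron--Stein inequality gives
\[
\var F(A)\le\sum_{i=1}^n\E\big(F(A_{(i)})-F(A)\big)_+^2\le\frac pk\,\E Q .
\]
The variance of a sum of two terms is at most twice the sum of their variances. Hence
$R(P)\le(k+2)/3+p/k\le1+2\sqrt{p/3}$.
\end{proof}

Together with Lemma~\ref{lem:ratio}, this bounds the ratio of mean squared errors by
$2+2\sqrt{p/3}$. Under the conditions of Theorem~\ref{thm:example}, CV attains this order once
$K\ge p^{3/4}$. Giving up invariance does not improve the order if accuracy is required for all
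$\theta$.

\begin{corollary}
\label{cor:all}
In the setting of Theorem~\ref{thm:finite}, every estimator $\errhat$ satisfies
\[
\sup_\theta\E(\errhat-\err_{XY})^2\;\ge\;\frac{1}{8\sqrt p}\,\sup_\theta\E(\errhat-\err)^2 .
\]
\end{corollary}

\subsection{The sharp constant}

Define
\begin{equation}
c_*=\sup_a\;\frac{\var\big(\int_G^\infty a(u)\,du\big)}{\int_\R a(u)^2\,\Phi(u)\,du},
\label{eq:cstar}
\end{equation}
where $a$ ranges over the nonzero, nonnegative, continuous functions of compact support.

\begin{theorem}
\label{thm:sharp}
Assume \eqref{eq:model}. Let $n,p\to\infty$ with $p/n\to\gamma\in(0,1)$, and put
$q=\min(\gamma,1/2)$. Then, over all $P$ with $\E[\err_{XY}^2]<\infty$,
\[
\sup_PR(P)=\Big(\frac{c_*}{2}+o(1)\Big)\sqrt{nq(1-q)} .
\]
The constant satisfies $2(1-e^{-1})\le c_*\le4/\sqrt3$.
\end{theorem}

By Lemma~\ref{lem:ratio}, the same expression gives the largest ratio of mean squared errors, and
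\[
\sup_P\ \sup_{\errhat\text{ linearly invariant}}\cor(\errhat,\err_{XY})^2
=1-\frac{2+o(1)}{c_*\sqrt{nq(1-q)}} .
\]

In the nearly extremal designs, each large row removes one eigenvalue from a fixed list. The
function $a$ in \eqref{eq:cstar} is the profile of that list, and $G$ is the standardized number of
large rows. To show that no design does better, we count the eigenvalues of $A$ above each level and
prove that these counts obey a Gaussian isoperimetric inequality in the limit. The variance
$nq(1-q)$ arises because, at most levels, only about $p$ rows can change the count by being deleted.

\section{Discussion}

For least squares with Gaussian noise, the feature distribution decides which target CV is closer
to. Gaussian features favor $\err$. A subpopulation that dominates the loss and has about as many
observations as dimensions can favor $\err_{XY}$, to the point where CV estimates $\err_{XY}$ well
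and no method estimates $\err$ well. The largest possible advantage in mean absolute error has order
$\min(K^{1/3},p^{1/4})$.

These are worst-case results. The examples are tuned to an interpolation threshold, and we have not
quantified how large $\tau$ must be. The constants in Theorems~\ref{thm:mae} and~\ref{thm:example}
are too crude to guide a choice between five and ten folds. The exact constant in
Theorem~\ref{thm:sharp} is approached by an estimator that knows $P$; for CV we obtain the order
only.

Two questions remain open. Our sharp dependence on $K$ is for absolute error.
Theorem~\ref{thm:example} gives a ratio of mean squared errors of order at least $K^{2/3}$ when
$K\le p^{3/4}$, but we have not proved a matching upper bound in that metric. Also, the proofs use
the fact that $\err_X$ never increases when a row is added. Penalized fits need not have this
property, and we do not know whether they obey a similar limit.

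\begin{thebibliography}{99}

\bibitem[Bakry and Ledoux(1996)]{bakry}
Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite
dimensional diffusion generator. \emph{Inventiones Mathematicae}, 123:259--281.

\bibitem[Bates et~al.(2021)]{bates}
Bates, S., Hastie, T., and Tibshirani, R. (2021). Cross-validation: what does it estimate and how
well does it do it? arXiv:2104.00673.

\bibitem[Bobkov(1997)]{bobkov}
Bobkov, S.~G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of
the isoperimetric inequality in Gauss space. \emph{Annals of Probability}, 25:206--214.

\bibitem[Bobkov and G\"otze(1999)]{bobkovgotze}
Bobkov, S.~G. and G\"otze, F. (1999). Discrete isoperimetric and Poincar\'e-type inequalities.
\emph{Probability Theory and Related Fields}, 114:245--277.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford
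University Press.

\bibitem[Chen et~al.(2011)]{cgs}
Chen, L. H.~Y., Goldstein, L., and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's
Method}. Springer.

\bibitem[El~Karoui(2010)]{elkaroui}
El~Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic
programs with linear constraints: risk underestimation. \emph{Annals of Statistics}, 38:3487--3566.

\bibitem[Guntuboyina and Leeb(2009)]{guntuboyina}
Guntuboyina, A. and Leeb, H. (2009). Concentration of the spectral measure of large Wishart matrices
with dependent entries. \emph{Electronic Communications in Probability}, 14:334--342.

\bibitem[Halko et~al.(2011)]{hmt}
Halko, N., Martinsson, P.-G., and Tropp, J.~A. (2011). Finding structure with randomness.
\emph{SIAM Review}, 53:217--288.

\bibitem[Hastie et~al.(2009)]{esl}
Hastie, T., Tibshirani, R., and Friedman, J. (2009). \emph{The Elements of Statistical Learning},
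2nd edition. Springer.

\bibitem[Iyengar et~al.(2024)]{iyengar}
Iyengar, G., Lam, H., and Wang, T. (2024). Is cross-validation the gold standard to evaluate model
performance? arXiv:2407.02754.

\bibitem[Johnstone(1988)]{johnstone}
Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In \emph{Statistical
Decision Theory and Related Topics IV}. Springer.

\bibitem[Kumar et~al.(2013)]{kumar}
Kumar, R., Lokshtanov, D., Vassilvitskii, S., and Vattani, A. (2013). Near-optimal bounds for
cross-validation via loss stability. In \emph{International Conference on Machine Learning}.

\bibitem[Li and Yao(2018)]{liyao}
Li, W. and Yao, J. (2018). On structure testing for component covariance matrices of a high
dimensional mixture. \emph{Journal of the Royal Statistical Society B}, 80:293--318.

\bibitem[Luo and Barber(2024)]{luo}
Luo, Y. and Barber, R.~F. (2024). The limits of assumption-free tests for algorithm performance.
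arXiv:2402.07388.

\bibitem[Mourtada(2022)]{mourtada}
Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample
covariance matrices. \emph{Annals of Statistics}, 50:2157--2178.

\bibitem[Nachum et~al.(2026)]{nachum}
Nachum, I., Urbanke, R., and Weinberger, T. (2026). Minimax limits of $k$-fold cross-validation via
majority. arXiv:2605.25859.

\bibitem[Pintelas(2027)]{pintelas}
Pintelas, E. (2027). The variance of cross-validation in the proportional regime: exact laws and
critical learners. arXiv:2612.41595.

\bibitem[Rosset and Tibshirani(2020)]{rosset}
Rosset, S. and Tibshirani, R.~J. (2020). From fixed-X to random-X regression. \emph{Journal of the
American Statistical Association}, 115:138--151.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Zhang(1995)]{zhang}
Zhang, P. (1995). Assessing prediction error in non-parametric regression. \emph{Scandinavian
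Journal of Statistics}, 22:83--94.

\bibitem[Zou et~al.(2026)]{zou}
Zou, H., Rahnama~Rad, K., and Maleki, A. (2026). A stability theory of cross-validation: bias and
variance in high dimensions. arXiv:2612.22189.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{The finite-sample bounds}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
The matrix $A'-A$ is positive semidefinite with rank at most one, so
$\lambda_{j+1}(A')\le\lambda_j(A)\le\lambda_j(A')$. For $j\le p$ put
$\rho_j=\lambda_j(A)/\lambda_j(A')\in(0,1]$. Then $\prod_j\rho_j=\det A/\det A'=1-h$. Iterating
$\lambda_{j+1}(A')\le\rho_j\lambda_j(A')$ gives
\[
F^r(A')-F^r(A)=\sum_{r<j\le p}(1-\rho_j)\lambda_j(A')
\le\lambda_{r+1}(A')\sum_{r<j\le p}(1-\rho_j)\prod_{r<l<j}\rho_l .
\]
The last sum telescopes to $1-\prod_{r<j\le p}\rho_j\le h$.
\end{proof}

Write $\mad(V)=\E|V-\E V|$. This is a seminorm, and $\mad(V)\le2\E V$ when $V\ge0$. Let $f$ be an
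integrable symmetric function of i.i.d.\ variables $x_1,\dots,x_t$, and let $\cF_i$ be generated by
the first $i$ of them. Define
\[
\partial_if=\E[f\mid\cF_i]-\E[f\mid\cF_{i-1}],\qquad s_i(f)=\sd(\partial_if\mid\cF_{i-1}),\qquad
s(f)=\E\,\sd(f\mid\cF_{t-1}).
\]

\begin{lemma}
\label{lem:mart}
\begin{enumerate}
\item[(a)] $\E s_i(f)\le s(f)$ for every $i$.
\item[(b)] Let $f$ be bounded and condition on $\cF_{i-1}$. Write $\partial_if=\eta(x_i)$ and
$k=t-i+1$. If $s_i(f)>0$, the standardized sum $\zeta=\sum_{l\ge i}\eta(x_l)/(s_i(f)\sqrt k)$
satisfies $\E[f\zeta\mid\cF_{i-1}]=s_i(f)\sqrt k$.
\item[(c)] $\mad(f)\le2\sqrt t\,s(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The increment $\partial_if$ is the average over $x_{i+1},\dots,x_t$ of $f-\E[f\mid x_{-i}]$.
Apply Minkowski's inequality to the $L^2$ norm in $x_i$, take expectations, and use symmetry.

(b) By symmetry, $\E[f\eta(x_l)\mid\cF_{i-1}]=\E[f\eta(x_i)\mid\cF_{i-1}]=s_i(f)^2$ for each
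$l\ge i$.

(c) Let $g=\operatorname{sign}(f-\E f)$. By (b) and Cauchy--Schwarz, $s_i(g)\le(t-i+1)^{-1/2}$. So
\[
\mad(f)=\sum_i\E[\partial_if\,\partial_ig]\le\sum_i\E[s_i(f)s_i(g)]
\le s(f)\sum_{k=1}^tk^{-1/2}\le2\sqrt t\,s(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mae}]
Let $\mu=\E|\errhat-\err_{XY}|$, which we may assume finite, and let $w=\E\sqrt Q$. By
\eqref{eq:indep} and Jensen's inequality given $(X,\errhat)$, we have $\E|\errhat-\err_X|\le\mu$.
Hence
\begin{equation}
\E|\errhat-\err|\le\mu+\mad(T).
\label{eq:reduce}
\end{equation}

Next, replace the $Z_j$ in \eqref{eq:spectral} by fresh copies $Z_j'$. By \eqref{eq:indep}, the
resulting variable is also at $L^1$ distance $\mu$ from $\errhat$. We can write
$Z_j^2-Z_j'^2=2U_jV_j$ with independent standard normal $U_j,V_j$. Integrating over $V$, and then
applying Jensen's inequality to the vector $(|U_j|)$, we get
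\[
2\mu\ge2\,\E\Big|\sum_j\lambda_j(A)U_jV_j\Big|
=2\sqrt{\tfrac2\pi}\;\E\Big(\sum_j\lambda_j(A)^2U_j^2\Big)^{1/2}\ge\frac4\pi\,w .
\]
Thus $w\le\pi\mu/2$.

Fix $r\ge1$. Let $A_t$ be the matrix $A$ computed from the first $t$ rows of an infinite i.i.d.\
sequence, and put $F_t=F^r(A_t)$ and $H_t=\tr A_t-F_t$. Both are nonincreasing in $t$, and
$\E H_n\le\sqrt r\,w$. Lemma~\ref{lem:row} gives $0\le F_{t-1}-F_t\le H_{t-1}/r$, so
\[
\var(F_t\mid\cF_{t-1})\le\E[(F_{t-1}-F_t)^2\mid\cF_{t-1}]
\le\frac{H_{t-1}}r\,\E[F_{t-1}-F_t\mid\cF_{t-1}].
\]
By Lemma~\ref{lem:mart}(c) and Cauchy--Schwarz,
\begin{equation}
\mad(F_t)\le2\Big(t\,\E[F_{t-1}-F_t]\cdot\frac{\E H_{t-1}}{r}\Big)^{1/2}.
\label{eq:madF}
\end{equation}

\emph{Proof of \eqref{eq:mae_p}.} Take $t=n+1$. The $n+1$ rows are exchangeable and their leverages
sum to $p$. Lemma~\ref{lem:row} therefore gives
$(n+1)\E[F_n-F_{n+1}]\le p\,\E\lambda_r(A_{n+1})\le pw/\sqrt r$. From
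$T=H_n+(F_n-F_{n+1})+F_{n+1}$ and \eqref{eq:madF},
\[
\mad(T)\le2\sqrt r\,w+\frac{2w}{\sqrt r}+2\sqrt{\frac pr}\,w .
\]
With $r=\lceil\sqrt p\,\rceil\le2\sqrt p$, this is at most
$(2\sqrt2+4)\frac\pi2p^{1/4}\mu<11p^{1/4}\mu$. Now use \eqref{eq:reduce}.

\emph{Proof of \eqref{eq:mae_K}.} Let $\beta=\E[\tr A_{n'}-\tr A_n]$. By assumption,
$\beta=\E[\errhat-\err_{XY}]\le\mu$. There are $n/K$ steps from $n'$ to $n$, so some
$t\in\{n'+1,\dots,n\}$ has $\E[F_{t-1}-F_t]\le K\beta/n$. By monotonicity,
$\E H_{t-1}\le\sqrt r\,w+\beta$ and $\E[F_t-F_n]\le\beta$. From $T=H_n-(F_t-F_n)+F_t$ and
\eqref{eq:madF},
\[
\mad(T)\le2\sqrt r\,w+2\beta+2\Big(\frac{K\beta(\sqrt r\,w+\beta)}{r}\Big)^{1/2}.
\]
With $r=\lceil K^{2/3}\rceil\le2K^{2/3}$, this is at most
$\big(\pi\sqrt2+2+2\sqrt{1+\pi/2}\big)K^{1/3}\mu<11K^{1/3}\mu$. Use \eqref{eq:reduce} again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
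Write $R=R(P)$, $V=2\E Q$ and $e=\|\errhat-\err_X\|_2$. By \eqref{eq:indep},
$\E(\errhat-\err_{XY})^2=e^2+V$. On the other hand,
\[
\E(\errhat-\err)^2\le\big(e+\sqrt{RV}\big)^2\le(1+R)(e^2+V).
\]
Also $\cov(\errhat,\err_{XY})=\cov(\errhat,\err_X)$, while $\var(\err_X)=RV$ and
$\var(\err_{XY})=(1+R)V$. Cauchy--Schwarz gives the bound on the correlation. For the stated
estimator, the two mean squared errors are $(1+R)^2V/R$ and $(1+R)V/R$, and the estimator is an
affine function of $\err_X$. So both bounds are attained.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We use the limiting Bayes argument familiar from loss estimation \citep[see][]{johnstone}. Give
$\Sigma^{1/2}\theta$ the prior $\cN(0,\omega I)$. Its posterior is Gaussian with covariance
$(A^{-1}+I/\omega)^{-1}$. The posterior variance of $\err_{XY}$ is therefore at least
$2\tr(A^{-1}+I/\omega)^{-2}$. Letting $\omega\to\infty$ gives
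$M:=\sup_\theta\E(\errhat-\err_{XY})^2\ge2\E Q$. Hence $\var(\err_{XY})\le(1+R(P))M$. By the triangle
inequality and Theorem~\ref{thm:finite}, for every $\theta$,
\[
\E(\errhat-\err)^2\le\Big(1+\big(2+2\sqrt{p/3}\big)^{1/2}\Big)^2M\le8\sqrt p\,M.\qedhere
\]
\end{proof}

\subsection{Designs with large rows}

Both constructions use rows of the form
\begin{equation}
x_i=g_i+b_i(\Lambda_\tau z_i,\,0),\qquad g_i\sim\cN(0,I_p),\quad z_i\sim\cN(0,I_m),\quad
b_i\in\{0,1\},
\label{eq:rows}
\end{equation}
with all variables independent. In the \emph{isotropic} case, $\Lambda_\tau=\tau I_m$. In the
\emph{graded} case, $m=p$ and $\Lambda_\tau=\diag(\tau^p,\tau^{p-1},\dots,\tau)$.

\begin{lemma}
\label{lem:limit}
Let $X$ have $t\ge p$ rows.
\begin{enumerate}
\item[(a)] If $X$ is a standard Gaussian matrix plus an independent matrix, then
$\|\tr(X^\top X)^{-1}\|_r\le p\,\|1/\chi^2_{t-p+1}\|_r$ for $r\ge1$.
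\item[(b)] Let the rows follow \eqref{eq:rows}, condition on the $b_i$, and put $N=\sum_ib_i$ and
$d=(m-N)_+$. As $\tau\to\infty$, almost surely, the leading $m\times m$ block of $(X^\top X)^{-1}$
has a limit $B$, and the first $m$ coordinates of $\hat\theta-\theta$ have a limit $\Delta$. Given
$(g,z)$, we have $\Delta\sim\cN(0,B)$. If $d=0$, then $B=0$. Otherwise $B=OW^{-1}O^\top$, where $O$
has $d$ orthonormal columns and $W$ is a standard $d\times d$ Wishart matrix with $t-p+d$ degrees of
freedom. In the graded case, the columns of $O$ are the last $d$ coordinate vectors.
\end{enumerate}
In particular, $|\Delta|^2$ has the law of $\chi^2_d/\chi^2_{t-p+1}$, with independent numerator and
denominator.
\end{lemma}

\begin{proof}
(a) The $j$th diagonal entry of $(X^\top X)^{-1}$ is the inverse squared distance from column $j$ to
the span of the others. Condition on the other columns and on the added matrix. The squared distance
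is then a noncentral $\chi^2_{t-p+1}$, which dominates a central one.

(b) We show that the first $m$ rows of the pseudoinverse $X^+$ converge. This suffices, because
$\hat\theta-\theta=X^+\epsilon$ and $(X^\top X)^{-1}=X^+X^{+\top}$. Let $Z$ be the $t\times m$
matrix with rows $b_iz_i^\top$.

Suppose $N\ge m$. The rows in question form $(\Pi X_1)^+$, where $X_1$ holds the first $m$ columns
and $\Pi$ projects off the other columns. Almost surely $\Pi Z$ has rank $m$. Since $\Pi X_1$ equals
$\Pi Z\Lambda_\tau$ plus a fixed matrix, its smallest singular value tends to infinity. The limit is
therefore zero.

Suppose $N<m$, and let $V_\tau=\ker(Z\Lambda_\tau)\subset\R^m$, which has dimension $d$. In the
isotropic case, $V_\tau$ does not depend on $\tau$. In the graded case, $\ker Z$ is almost surely the
graph of a linear map $\Psi$ over the last $d$ coordinates. Then $V_\tau$ is the graph of the map
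with entries $\Psi_{jl}\tau^{j-l}$ for $j\le N<l$, so $V_\tau$ tends to the span of those
coordinates.

Choose orthonormal bases of $\R^p$ that depend only on $Z$ and $\tau$ and converge as
$\tau\to\infty$. They list $N$ vectors spanning the complement of $V_\tau$ in $\R^m$, then $d$
vectors spanning $V_\tau$, then the last $p-m$ coordinate vectors. In this basis, with the rows
having $b_i=1$ first, write
\[
X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix},\qquad
E=\begin{pmatrix}X_{11}^{-1}&-X_{11}^{-1}X_{12}\\0&I\end{pmatrix},
\]
where $X_{11}$ is $N\times N$. The smallest singular value of $X_{11}$ tends to infinity and the
other blocks converge. The limit $X_\infty$ of $X_{22}$ is a standard Gaussian
$(t-N)\times(p-N)$ matrix. Hence $E\to\diag(0,I)$ and $XE\to\diag(I,X_\infty)$, so
$X^+=E(XE)^+\to\diag(0,X_\infty^+)$. The leading $d\times d$ block of
$(X_\infty^\top X_\infty)^{-1}$ is the inverse of a Wishart matrix with $(t-N)-(p-m)=t-p+d$ degrees
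of freedom. The final claim follows from $u^\top W^{-1}u\sim|u|^2/\chi^2_{t-p+1}$ for fixed $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Use the isotropic rows \eqref{eq:rows} with $b_i\sim\text{Bernoulli}(q)$ and $q\in\{q_1,q_2\}$.
Constants hidden in $\lesssim$ depend only on $\gamma$. Put $\kappa=n-p$. For large $K_0$, we have
$n'-1-p\gtrsim n$, and all inverse moments used below are finite. Note that $m/K\le m^{1/4}$.

\emph{The limit in $\tau$.} Let $N_k$ be the number of large rows in fold $k$, and let $k(i)$ be the
fold of row $i$. Put $N=\sum_kN_k$, $d=(m-N)_+$ and $d_k=(m-N+N_k)_+$. Let $\Delta$ and $\Delta_k$
be the limits in Lemma~\ref{lem:limit} for the full fit and for the fit without fold $k$. After
multiplication by $\kappa n/(m\tau^2)$, the variables $\err_{XY}$ and $\errcv$ converge in
probability to
\[
E^*=\frac{qn}{m}\,\kappa|\Delta|^2,\qquad C^*=\frac\kappa m\sum_ib_i\,(z_i^\top\Delta_{k(i)})^2 .
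\]
Here we use that the fits are bounded in probability, by Lemma~\ref{lem:limit}(a). That lemma also
bounds the rescaled variables in $L^3$ uniformly in $\tau\ge1$, so the convergence holds in $L^2$.
We will show that
\begin{equation}
\|E^*-d\|_2+\|C^*-d\|_2\lesssim m^{1/4}.
\label{eq:key}
\end{equation}

Since $d\le|m-N|$, we have $\|d\|_4\lesssim\sqrt m$. By the Berry--Esseen theorem, $\P(d=0)$ and
$\P(d\ge\sqrt m)$ are bounded away from zero. Thus $\E|d-u|\gtrsim\sqrt m$ for every constant $u$.
For large $m$, \eqref{eq:key} then implies that $\E E^*$, $\sd(E^*)$ and $\E|C^*-\E E^*|$ are all of
exact order $\sqrt m$, while $\|C^*-E^*\|_2\lesssim m^{1/4}$. Part (a) follows, using
$1-\cor(C^*,E^*)^2\le\E(C^*-E^*)^2/\var(E^*)$ for the last claim.

\emph{The risks of the fits.} For $t\in\{n,n'\}$ and an integer $0\le j\le m$,
\[
\big\|\kappa\chi^2_j/\chi^2_{t-p+1}-j\big\|_2\lesssim\sqrt j+j\,(n^{-1/2}+K^{-1})\lesssim\sqrt j .
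\]
Together with $|qn/m-1|\le m^{-1/2}$, this bounds the first term of \eqref{eq:key}. For the second,
write
\[
C^*=\frac1m\sum_kN_k\,\kappa|\Delta_k|^2+\frac\kappa m\sum_ib_iU_i,\qquad
U_i=(z_i^\top\Delta_{k(i)})^2-|\Delta_{k(i)}|^2 .
\]
We have $d\le d_k\le d+N_k$. Given the $b_i$, the first term therefore differs from $Nd/m$ in $L^2$
by at most a constant times $(N\sqrt d+\sum_kN_k^2)/m$. The $N_k$ are independent binomials with mean
at most $m/K$. So $\sum_kN_k^2$ has mean at most $m+m^2/K$ and variance $\lesssim m+m^4/K^3$, and its
$L^2$ norm is $\lesssim m^{5/4}$. Also $\|N\sqrt d\|_2\lesssim m^{5/4}$ and
$\|(N/m-1)d\|_2\lesssim1$. The first term is thus within $O(m^{1/4})$ of $d$ in $L^2$.

\emph{The held-out noise.} Consider the fit without fold $k$, possibly with one more row deleted or
conditioned to be large. Its value of $d$ is at most $(m-N')_+$ for some
$N'\sim\text{Bin}(n'-1,q)$, and $\|(m-N')_+\|_2\lesssim\sqrt m$. The limit vector of any such fit
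therefore has fourth moment $\lesssim m/n^2$. In particular,
$\E[U_i^2\mid b_i=1]=2\E|\Delta_{k(i)}|^4\lesssim m/n^2$.

Now take $i\ne j$ and condition on $b_i=b_j=1$. If $i$ and $j$ share a fold, then $\E U_iU_j=0$.
Otherwise, let $\tilde\Delta$ and $\tilde U_i$ be $\Delta_{k(i)}$ and $U_i$ recomputed with row $j$
deleted, and let $\tilde U_j$ be $U_j$ recomputed with row $i$ deleted. Both $U_i$ and $\tilde U_i$
have mean zero over $z_i$, and $\tilde U_j$ does not involve $z_i$. The same holds with $i$ and $j$
exchanged. Hence, as in \citet{kumar},
\[
\E U_iU_j=\E(U_i-\tilde U_i)(U_j-\tilde U_j)\le\E(U_i-\tilde U_i)^2
\le2\,\E\big[|\Delta_{k(i)}-\tilde\Delta|^2\,|\Delta_{k(i)}+\tilde\Delta|^2\big],
\]
where the last step integrates over $z_i$.

Given the features, the difference of two nested OLS fits is centered Gaussian, and its covariance is
the difference of their inverse Gram matrices. So $\Delta_{k(i)}-\tilde\Delta$ is conditionally
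centered Gaussian, with a covariance of rank at most one that is dominated by the matrix $\tilde B$
of the smaller fit. It follows that
\[
\E|\Delta_{k(i)}-\tilde\Delta|^4\le3\,\E\lambda_1(\tilde B)^2\lesssim n^{-2}.
\]
The last bound is immediate when $\tilde B$ has rank at most one. Otherwise it follows from
Proposition~10.4 of \citet{hmt}: a standard $l\times l$ Wishart matrix $W$ with $l\ge2$ and
$\nu\ge l+4$ degrees of freedom satisfies
\[
\P\Big(\lambda_1(W^{-1})\ge\frac{e^2\nu u^2}{(\nu-l+1)^2}\Big)\le u^{-(\nu-l+1)},\qquad u\ge1 .
\]
In our case $\nu\le n$ and $\nu-l\gtrsim n$. Cauchy--Schwarz now gives
$\E U_iU_j\lesssim\sqrt m/n^2$. Removing the conditioning and using $nq\le m$,
\[
\E\Big(\frac\kappa m\sum_ib_iU_i\Big)^2\lesssim
\frac{n^2}{m^2}\Big(m\cdot\frac m{n^2}+m^2\cdot\frac{\sqrt m}{n^2}\Big)\lesssim\sqrt m .
\]
This proves \eqref{eq:key}.

\emph{Part (b).} Let subscripts $1$ and $2$ refer to $q_1$ and $q_2$. We have
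$\E_1d=\frac12\E_1|N-m|\le\sqrt m/2$ and $\E_2d\ge\sqrt m$. As $\tau\to\infty$,
\[
\frac{\err_2}{\err_1}\to\frac{q_2\E_2d}{q_1\E_1d}\ge2(1-m^{-1/2})>\frac32 .
\]
The conditional law of the data given the $b_i$ is the same in both cases. The Kullback--Leibler
divergence of the second data law from the first is therefore at most
$n(q_1-q_2)^2/(q_1(1-q_1))\le1/(1-\gamma)$. By Lemma~2.6 of \citet{tsybakov}, the minimum of the two
densities has integral at least $\omega=\frac12e^{-1/(1-\gamma)}$. Hence
\[
\E_1|\errhat-\err_1|+\E_2|\errhat-\err_2|\ge\omega(\err_2-\err_1)\ge\frac\omega3\,\err_2 .
\]
Since $\err_2\ge\err_1$, part (b) follows.
\end{proof}

\subsection{An isoperimetric lemma}

For each $n$, let $J$ and $J^-$ be symmetric integer-valued functions of $n$ and $n-1$ i.i.d.\
variables. Assume that $\xi_i=J^-(x_{-i})-J(x)$ always lies in $\{0,1\}$. Changing one variable then
changes $J$ by at most one, so $\var(J)\le n/4$. Put $\bar\xi=n^{-1}\sum_i\xi_i$ and
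$\pi_j=\P(J\ge j)$.

\begin{lemma}
\label{lem:iso}
\begin{enumerate}
\item[(a)] If $0<\alpha\le\delta<1$, at most $1+2\sqrt{n/\log(1/\delta)}$ integers $j$ have
$\pi_j\in(\alpha/2,\alpha]$. The same holds for $1-\pi_j$.
\item[(b)] Suppose $\E(\bar\xi-\gamma)_+\to0$ for some $\gamma\in(0,1)$. Let $q=\min(\gamma,1/2)$ and
$v=nq(1-q)$. Then for $0<\alpha_1<\alpha_2<1$,
\[
\limsup_{n\to\infty}\frac{\#\{j:\alpha_1\le\pi_j\le\alpha_2\}}{\sqrt v}
\le\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $j$ and $j+r$ be two such integers, with $r\ge1$, and put $f=\min(1,(J-j)_+/r)$. Write
$\Ent(V)=\E[V\log V]-\E V\log\E V$. By Jensen's inequality,
\[
\Ent(f^2)\ge\E[f^2]\log\frac1{\P(f>0)}\ge\frac\alpha2\log\frac1\delta .
\]
Let a subscript $i$ denote integration over $x_i$ alone, and let $o_i$ be the oscillation of $f$ in
$x_i$. From $\log u\le u-1$ we get $\Ent_i(f^2)\le\var_i(f^2)/\E_if^2\le2o_i^2$. Moreover
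$o_i\le1/r$, and $o_i=0$ unless $J\ge j$. Subadditivity of entropy \citep[Chapter~4]{blm} gives
$\Ent(f^2)\le\sum_i\E\Ent_i(f^2)\le2n\alpha/r^2$. Hence $r^2\le4n/\log(1/\delta)$. For $1-\pi_j$,
apply the same argument to $-J$.

(b) The variables $W_n=(J-\E J)/\sqrt v$ have bounded variance. It suffices to work along
subsequences, so assume that $W_n$ converges in law to $W$. Let $I=\Phi'\circ\Phi^{-1}$, extended by
$I(0)=I(1)=0$, and recall that $I''=-1/I$. We claim that
\begin{equation}
I(\E\psi(W))\le\E I(\psi(W))+\E|\psi'(W)|
\label{eq:bobkov}
\end{equation}
for every smooth $\psi:\R\to[0,1]$ whose derivative has compact support. By continuity of $I$, we may
assume that $\psi$ is bounded away from $0$ and $1$.

Let $f=\psi(W_n)$, $M_i=\E[f\mid\cF_i]$ and $s_i=s_i(f)$. The increments $\partial_if$ are uniformly
$O(n^{-1/2})$, so Taylor's formula gives
\[
I(\E f)-\E I(f)=\sum_{i=1}^n\E\frac{s_i^2}{2I(M_{i-1})}+O(n^{-1/2}).
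\]
Condition on $\cF_{i-1}$, put $y=s_i\sqrt{n-i+1}$, and suppose $y>0$. The variable $\zeta$ of
Lemma~\ref{lem:mart}(b) is a standardized i.i.d.\ sum whose terms are $O(1/(y\sqrt n))$. The
$L^1$-Wasserstein distance from such a sum to $G$ is at most a constant times the sum of the third
absolute moments of its terms \citep[Chapters~3--4]{cgs}. So we can couple $\zeta$ with $G$ to have
$\E|\zeta-G|=O(1/(y\sqrt n))$. Any $f$ with values in $[0,1]$ satisfies $\E[fG]\le I(\E f)$, because
for a given mean the left side is maximized by the indicator of an upper tail of $G$.
Lemma~\ref{lem:mart}(b) now gives
\[
y\le I(M_{i-1})+O\big(1/(y\sqrt n)\big),\qquad\text{so}\qquad y\le I(M_{i-1})+O(n^{-1/4}),
\]
uniformly in $i$ and in the conditioning. Since $I(M_{i-1})$ is bounded away from zero,
Lemma~\ref{lem:mart}(a) yields
\begin{equation}
I(\E f)-\E I(f)\le(1+o(1))\sum_{i=1}^n\frac{\E s_i}{2\sqrt{n-i+1}}+o(1)
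\le(1+o(1))\sqrt n\,s(f)+o(1).
\label{eq:BL}
\end{equation}

To bound $s(f)$, put $W^-=(J^-(x_{-n})-\E J)/\sqrt v$ and $\varpi=\E[\xi_n\mid\cF_{n-1}]$. Given
$\cF_{n-1}$, the variable $f=\psi(W^--\xi_n/\sqrt v)$ takes at most two values, so
\[
\sqrt v\,s(f)=\E\Big[|\psi'(W^-)|\sqrt{\varpi(1-\varpi)}\Big]+o(1).
\]
By concavity, $\sqrt{\varpi(1-\varpi)}\le\sqrt{q(1-q)}+\ell(\varpi-q)$, where $\ell\ge0$ is the slope
at $q$. If $q=1/2$, then $\ell=0$. Otherwise $q=\gamma$, and by symmetry
\[
\E\big[|\psi'(W^-)|(\varpi-q)\big]=\E\big[|\psi'(W^-)|(\xi_n-q)\big]
=\E\big[|\psi'(W_n)|(\bar\xi-\gamma)\big]+o(1)\le o(1).
\]
In both cases $\sqrt n\,s(f)\le\E|\psi'(W_n)|+o(1)$. With \eqref{eq:BL}, this proves
\eqref{eq:bobkov}.

Let $S(u)=\P(W>u)$. Apply \eqref{eq:bobkov} to a function rising from $0$ at $u$ to $1$ at
$u+\varepsilon$ with slope at most $(1+\varepsilon)/\varepsilon$, and let $\varepsilon\to0$. This
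gives $-S'(u)\ge I(S(u))$ wherever $S$ is differentiable. On $\{0<S<1\}$, the nonincreasing function
$\Phi^{-1}\circ S$ thus has derivative at most $-1$ almost everywhere. Hence
\begin{equation}
u'-u\le\Phi^{-1}(S(u))-\Phi^{-1}(S(u'))\qquad\text{for }u<u'\text{ in }\{0<S<1\}.
\label{eq:quant}
\end{equation}
Finally, consider the smallest and largest $j$ with $\alpha_1\le\pi_j\le\alpha_2$, when there are
any. By Chebyshev's inequality, their values of $(j-\E J)/\sqrt v$ are bounded. Along a further
subsequence these values tend to limits $u_1\le u_2$. For continuity points $u<u'$ of $S$ in
$(u_1,u_2)$, we have $\alpha_2\ge S(u)\ge S(u')\ge\alpha_1$. So \eqref{eq:quant} gives
$u_2-u_1\le\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1)$.
\end{proof}

\subsection{The sharp constant}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, lower bound]
Fix $q'\in(0,q)$ and a function $a$ as in \eqref{eq:cstar}. Put $v'=nq'(1-q')$ and
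$D=\diag(a_1,\dots,a_p)$, where $a_j=a((j-nq')/\sqrt{v'})$. Since $q'<\gamma$, for large $n$ every
integer $j$ with $a_j\ne0$ lies in $\{1,\dots,p\}$.

With probability $1-\eta$, draw a graded row \eqref{eq:rows} with $b_i\sim\text{Bernoulli}(q')$. With
probability $\eta$, draw a row from $\cN(0,I+\eta^{-2}D)$. As $\eta\to0$, we have $\eta\Sigma\to D$,
and the probability that the sample contains a row of the second kind tends to zero. Also
\[
R(P)=\frac{\var\tr\big(\eta\Sigma(X^\top X)^{-1}\big)}
{2\,\E\tr\big[\big(\eta\Sigma(X^\top X)^{-1}\big)^2\big]} .
\]
For fixed large $n$, let $\eta\to0$ and then $\tau\to\infty$. Lemma~\ref{lem:limit}(a) provides
uniform integrability, so with $B$ as in Lemma~\ref{lem:limit}(b),
\[
\sup_PR(P)\ge\frac{\var\tr(DB)}{2\,\E\tr[(DB)^2]} .
\]

Let $\kappa=n-p$ and condition on $N\sim\text{Bin}(n,q')$. The entry $B_{jl}$ vanishes unless
$j,l>N$. For such indices, $B_{jj}\sim1/\chi^2_{\kappa+1}$, and the inverse Wishart moment formula
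gives $\E B_{jl}^2=1/(\kappa(\kappa-1)(\kappa-3))$ for $j\ne l$. Since $\sum_ja_j=O(\sqrt n)$,
\[
\Big\|\kappa\tr(DB)-\sum_{j>N}a_j\Big\|_2=O(1),\qquad
\kappa^2\,\E\tr[(DB)^2]=\E\sum_{j>N}a_j^2+O(1).
\]
After division by $\sqrt{v'}$, the two sums are bounded. By Riemann approximation and the central
limit theorem, they converge in law to $\int_G^\infty a$ and $\int_G^\infty a^2$. The second limit
has mean $\int a^2\Phi$. Taking the supremum over $a$ and letting $q'\uparrow q$ gives
\[
\liminf_{n\to\infty}\frac{\sup_PR(P)}{\sqrt{nq(1-q)}}\ge\frac{c_*}2 .
\]
Comparing with Theorem~\ref{thm:finite} and letting $\gamma\to0$ shows that $c_*\le4/\sqrt3$.
Compactly supported approximations of $a(u)=e^{-u}$ give $c_*\ge(e^2-e)/(e^2/2)=2(1-e^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, upper bound]
Take any sequence of feature distributions with $\E Q<\infty$ and $\var(T)>0$, and put $v=nq(1-q)$.
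Multiplying the whitened rows by a constant does not change $\var(T)/\E Q$. Rescale them so that
$\E Q=\sqrt v$, and call them $x_i$. We must show that $\limsup\sd(T)/\sqrt v\le\sqrt{c_*}$. It is
enough to find, within any subsequence, a further subsequence along which this holds.

\emph{Step 1: few rows affect each count.} For $s>0$, let $J(s)$ be the number of eigenvalues of
$\sum_ix_ix_i^\top$ below $1/s$. This is defined for any set of rows, and
\[
T=\int_0^\infty J(s)\,ds,\qquad Q=\int_0^\infty2sJ(s)\,ds .
\]
By interlacing, deleting row $i$ increases $J(s)$ by some $\xi_i(s)\in\{0,1\}$. Let
$\varepsilon=n^{-1/8}$. At most $p/(1-\varepsilon)$ rows have leverage $h_i>1-\varepsilon$. For every
other row, the Sherman--Morrison formula gives
\[
\int_0^\infty\xi_i(s)\,ds=\frac{x_i^\top A^2x_i}{1-h_i}\le\frac{x_i^\top A^2x_i}{\varepsilon}.
\]
Now $\sum_ix_i^\top A^2x_i=T$ and $\E T\le\sqrt{p\,\E Q}=O(n^{3/4})$. Therefore
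\[
\int_0^\infty\E\Big(\bar\xi(s)-\frac{p}{n(1-\varepsilon)}\Big)_+ds\le\frac{\E T}{n\varepsilon}\to0 .
\]
Along a subsequence, the hypothesis of Lemma~\ref{lem:iso}(b) thus holds for $J(s)$ at almost every
$s$.

\emph{Step 2: reduction to tail probabilities.} Let $f=(T-\E T)/\sd(T)$. Let $L(\alpha)$ be the
integral over $[0,\alpha]$ of the decreasing rearrangement of $f$ on $[0,1]$. Then $L$ is concave,
$L(0)=L(1)=0$ and $\int_0^1L'^2=1$. In particular,
$0\le L(\alpha)\le\min(\sqrt\alpha,\sqrt{1-\alpha})$. Every event $\mathcal E$ satisfies
$\E[f\mathbf 1_{\mathcal E}]\le L(\P(\mathcal E))$.

Put $\pi_j(s)=\P(J(s)\ge j)$, $\rho=\sqrt{c_*}/2$ and
$\Gamma_s(\alpha)=(L(\alpha)-2\rho s\alpha)_+$. Since
$\int_0^\infty\sum_{j\ge1}2s\,\pi_j(s)\,ds=\E Q=\sqrt v$,
\begin{equation}
\sd(T)=\E[fT]\le\int_0^\infty\sum_{j\ge1}L(\pi_j(s))\,ds
\le\rho\sqrt v+\int_0^\infty\sum_{j\ge1}\Gamma_s(\pi_j(s))\,ds .
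\label{eq:dual}
\end{equation}
We will use the identity $\int_0^\infty\Gamma_s(\alpha)\,ds=L(\alpha)^2/(4\rho\alpha)$.

\emph{Step 3: probabilities near $0$ or $1$.} Fix $\delta\in(0,1/2)$, and put
$\alpha_l=\delta2^{-l}$ and $M=1+2\sqrt{n/\log(1/\delta)}$. The ratio $L(\alpha)/\alpha$ is
nonincreasing, so $\Gamma_s(\alpha)\le2\Gamma_s(\alpha_l)$ for $\alpha\in(\alpha_l,2\alpha_l]$. By
Lemma~\ref{lem:iso}(a) and Hardy's inequality, the terms of \eqref{eq:dual} with $\pi_j(s)\le\delta$
contribute at most
\[
M\sum_{l\ge1}\frac{L(\alpha_l)^2}{2\rho\alpha_l}
\le\frac M\rho\sum_{l\ge1}\int_{\alpha_l/2}^{\alpha_l}\Big(\frac{L(\alpha)}\alpha\Big)^2d\alpha
\le\frac{4M}\rho .
\]
For $\alpha\ge1-\delta$ we have $\Gamma_s(\alpha)\le\sqrt{1-\alpha}\,\mathbf 1\{s\le1/\rho\}$. The
terms with $\pi_j(s)\ge1-\delta$ therefore contribute at most
$(M/\rho)\sum_{l\ge0}\sqrt{\alpha_l}\le4M/\rho$.

\emph{Step 4: the remaining probabilities.} The terms with $\delta<\pi_j(s)<1-\delta$ are at most
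one, and they vanish for $s>1/(2\rho\delta)$. By Chebyshev's inequality, there are $O(\sqrt n)$ of
them, uniformly in $s$. The functions $L$ are equicontinuous. Along a subsequence they converge
uniformly to an absolutely continuous $L_\infty\ge0$ with $L_\infty(0)=L_\infty(1)=0$ and
$\int_0^1L_\infty'^2\le1$. Applying Lemma~\ref{lem:iso}(b) on the cells of finer and finer partitions
of $[\delta,1-\delta]$ gives, for almost every $s$,
\[
\limsup_{n\to\infty}\frac1{\sqrt v}\sum_{j:\,\delta<\pi_j(s)<1-\delta}\Gamma_s(\pi_j(s))
\le\int_\R\big(L_\infty(\Phi(u))-2\rho s\Phi(u)\big)_+\,du .
\]
Integrate over $s$ and use the reverse Fatou lemma. After division by $\sqrt v$, these terms
contribute to \eqref{eq:dual}, in the limit, at most
\[
\frac1{4\rho}\int_\R\frac{L_\infty(\Phi(u))^2}{\Phi(u)}\,du .
\]

This integral is at most $c_*$. Indeed, $L_\infty'(\Phi(G))$ has mean zero and variance at most one.
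So every $a$ admissible in \eqref{eq:cstar} satisfies
\[
\int_\R a(u)L_\infty(\Phi(u))\,du=\E\Big[L_\infty'(\Phi(G))\int_G^\infty a\Big]
\le\Big(c_*\int_\R a^2\Phi\Big)^{1/2}.
\]
Take $a=\chi\cdot(L_\infty\circ\Phi)/\Phi$ for a continuous, compactly supported $\chi$ with values
in $[0,1]$. This gives $\int\chi\,(L_\infty\circ\Phi)^2/\Phi\le c_*$. Now let $\chi\uparrow1$.

Combining the steps,
\[
\limsup_{n\to\infty}\frac{\sd(T)}{\sqrt v}\le\rho+\frac{c_*}{4\rho}
+\frac{16}{\rho\sqrt{q(1-q)\log(1/\delta)}} .
\]
The first two terms sum to $\sqrt{c_*}$, and the third tends to zero as $\delta\to0$. Hence
$R(P)=\var(T)/(2\sqrt v)\le(c_*/2+o(1))\sqrt v$.
\end{proof}

\end{document}
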